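\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Channel Estimation Errors Act as Gaussian Noise in Large Multiuser Systems for Most Training Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiuser detector with imperfect channel knowledge usually replaces the channel by its conditional mean and treats the estimation error as Gaussian noise. We bound the loss of this rule for an arbitrary joint law of the channel and the receiver's side information. We assume that the normalized channel matrix has bounded spectral norm, that the symbols are independent, and that training symbols are drawn like data. For $K$ users and $N$ chips, the relative entropy between the true channel and its Gaussian surrogate, averaged over any $T$ consecutive training lengths, is $O(K\log T/T)$ for Gaussian symbols and $O(K(\log N/T)^{1/5})$ for finite constellations. The averaging cannot be dropped, and for binary symbols $T$ must outgrow $\log N$. Consequently the rule loses a vanishing rate per user in optimized pilot-assisted transmission over long coherence blocks, and also when the receiver has an optimized finite-rate description of the channel with sufficiently many bits per user.
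\end{abstract}

\section{Introduction}
Multiuser detection (MUD) improves on single-user reception by exploiting the structure of the interference \cite{Verdu}, and so it depends on knowing the channels of all users. When they are known exactly, large randomly spread code division multiple access (CDMA) systems are well understood. Their performance was computed by the replica method in \cite{Tanaka,GV}, and rigorous versions for Gaussian spreading were obtained in \cite{RP,BMDK}.

A real receiver has only estimates. Their effect on linear MUD was determined in \cite{ET}. For optimal MUD, Li and Poor \cite{LP} modeled the entries of the channel matrix and of the error as independent Gaussian variables. They found that the best receiver, which they call C-optimal, uses the conditional mean of the channel and adds the error variance to the noise variance. The same rule underlies the lower bounds of M\'edard \cite{Medard} and of Hassibi and Hochwald \cite{HH}, and the analysis of nearest neighbor decoding in \cite{LS,WSS}. With Gaussian symbols it gives an achievable rate for any fading law, but in general not the best one \cite{PKF}. The nearly matching upper bounds of \cite{YG} and the replica analyses of \cite{TVTM,TMVT} concern Gaussian fading.

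The estimation errors of sparse, specular or otherwise structured channels are neither independent nor Gaussian. How much could a receiver gain by using their true law? The central limit theorem does not answer this. The residual interference is a sum of $K$ dependent vectors whose dimension $N$ is comparable to $K$, and Section VI shows that it can be far from Gaussian.

We show that the gain per user is negligible at most training lengths. The reason is that any non-Gaussian structure in the residual can be learned from a few more training symbols, and the total amount left to learn is bounded. We assume independent symbols, random training, Gaussian thermal noise and a bound on the spectral norm of the channel. Otherwise the channel law and the side information are arbitrary. The results are as follows.
\begin{itemize}
\item For Gaussian symbols, the relative entropies between the true channel and its surrogate, summed over $T$ consecutive training lengths, are $O(K\log T)$ (Theorem \ref{th:gauss}). When $T$ is proportional to $K$, M\'edard's bound is thus on average within $O(\log K)$ nats of the sum rate of all $K$ users.
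\item For finite constellations, the average relative entropy is $o(K)$ when $T/\log N\to\infty$ (Theorem \ref{th:finite}). This condition cannot be weakened.
\item These bounds give converses for the choice of the training length, for joint channel estimation and detection with Gaussian symbols, and for the tradeoff between the sum rate and the amount of channel state information (CSI) at the receiver.
\end{itemize}

The closest earlier result that we know is due to Reeves and Pfister \cite{RP}. In our notation it concerns a single chip ($N=1$), Gaussian symbols and independent identically distributed (i.i.d.) coefficients. It bounds the sum of essentially the same relative entropies over $O(K)$ steps by $O(K^\alpha)$ with $\alpha<1$. It rests on central limit theorems for random projections \cite{DF,Reeves}, in which each output has its own random direction, whereas here all $N$ outputs share one symbol vector. We use instead Stein's method in the form developed in \cite{NPS,LNP,Bonis}. The device of averaging over the number of observations is taken from \cite{Montanari,RP}.

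Section II describes the model, and Section III collects the tools. Section IV proves the two main theorems and applies them to optimal MUD. Section V treats linear MUD, training and finite-rate CSI. Section VI gives examples, and Section VII concludes.

\section{Signal Model}
\subsection{Signal Model}
As in \cite{LP}, a synchronous uplink with $K$ users and spreading gain $N$ is described by $r_t=N^{-1/2}Hb_t+n_t$, where $t=1,2,\dots$ counts symbol periods. The random $N\times K$ matrix $H$ of equivalent spreading codes does not change with $t$, and $n_t$ is white Gaussian noise of variance $\sigma_n^2$. Dividing by $\sigma_n$ gives
\begin{equation}\label{eq:model}
y_t=Ab_t+w_t,\qquad A=\frac{H}{\sigma_n\sqrt N},\qquad w_t\sim\N(0,I).
\end{equation}
The vectors $b_t$ are i.i.d., and their entries are independent with zero mean and unit variance. We consider two cases:
\begin{itemize}
\item Gaussian symbols, where $b_t\sim\N(0,I)$.
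\item Finite-alphabet symbols, where each entry takes finitely many values in $[-B,B]$. Necessarily $B\ge1$. Binary phase shift keying (BPSK) has $B=1$.
\end{itemize}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Logarithms are natural. We always assume that $m=\E\|A\|_F^2$ is finite and positive. The main condition on the channel is
\begin{equation}\label{eq:norm}
\|A\|\le L\quad\text{almost surely},
\end{equation}
which implies $m\le L^2K$. It is relaxed in Section IV-C. The entries of $A$ may depend on each other in any way, and unequal user powers can be absorbed into $A$.

\subsection{Channel Estimation Error}
The receiver has side information $U$, and $(A,U)$ is independent of the symbols and noise in (\ref{eq:model}). For example, $U$ may contain the spreading chips and the output of any channel estimator. After $t$ training symbols the receiver knows
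\[
\F_t=\sigma(U,b_1,y_1,\dots,b_t,y_t).
\]
Define
\[
\hat A_t=\E\{A|\F_t\},\quad E_t=A-\hat A_t,\quad \Sigma_t=\E\{E_tE_t^\T|\F_t\},\quad \Gamma_t=I+\Sigma_t,\quad m_t=\E\tr\Sigma_t .
\]
Let $(b,y)=(b_{t+1},y_{t+1})$ be the next symbol period. The channel seen by the receiver is the conditional density $P_t(y|b)$ of $y$ given $b$ and $\F_t$. Its Gaussian surrogate is
\[
Q_t(\cdot|b)=\N(\hat A_tb,\Gamma_t).
\]
We call the detector that uses $Q_t$ as its likelihood the C-optimal MUD. For the Gaussian models of \cite{LP}, with $U=\hat H$ and $t=0$, it is the detector of that name in \cite{LP}. The accuracy of the surrogate is measured by
\[
D_t=\E\log\frac{P_t(y|b)}{Q_t(y|b)}\ge0 .
\]
Given $\F_t$, the vector $y-\hat A_tb$ has second moment matrix $\Gamma_t$. Hence
\begin{equation}\label{eq:D}
D_t=\lambda_t-\iota_t,\qquad \lambda_t=\tfrac12\E\log\det\Gamma_t,\qquad \iota_t=I(A;y|b,\F_t).
\end{equation}
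In particular $D_t$ and $\iota_t$ are at most $m/2$. For a given channel law and symbol law we put
\[
\epsilon(T)=\sup_U\frac1T\sum_{t=0}^{T-1}D_t .
\]
Earlier training can be included in $U$, so $\epsilon(T)$ bounds the average of $D_t$ over any $T$ consecutive training lengths.

\section{Brief Review of Stein's Method}
A Stein kernel of a centered random vector $z\in\mathbb R^d$ is a matrix function $\tau$ such that $\E\{z^\T\nabla\phi(z)\}=\E\langle\tau(z),\nabla^2\phi(z)\rangle$ for all smooth test functions $\phi$. The standard Gaussian law has $\tau=I$. Ledoux, Nourdin and Peccati \cite{LNP} proved that, if $z$ has a smooth density $p$ and a Stein kernel $\tau$, then
\begin{equation}\label{eq:HSI}
D(p\,\|\,\N(0,I))\le\tfrac12f\left(\E\|\tau(z)-I\|_F^2,\ \E\|\nabla\log p(z)+z\|^2\right),
\end{equation}
where $f(a,c)=a\log(1+c/a)$ and $f(0,c)=0$. The function $f$ is nondecreasing in each argument, concave, and homogeneous of degree one. Thus, for nonnegative random variables,
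\begin{equation}\label{eq:logsum}
\sum_t\E f(a_t,c_t)\le f\Big(\sum_t\E a_t,\sum_t\E c_t\Big).
\end{equation}
We use (\ref{eq:HSI}) for Gaussian mixtures.

\begin{lemma}\label{lem:mix}
Let $\Psi$ be a random $d\times d$ covariance matrix with $\E\Psi=I$ and with $\Psi$ and $\Psi^{-1}$ bounded. Given $\Psi$, let $z\sim\N(0,\Psi)$. Then the density $p$ of $z$ satisfies
\[
D(p\,\|\,\N(0,I))\le\tfrac12f\left(\E\|\E\{\Psi|z\}-I\|_F^2,\ \E\tr\Psi^{-1}-d\right).
\]
\end{lemma}
\begin{IEEEproof}
Gaussian integration by parts given $\Psi$ shows that $\E\{\Psi|z\}$ is a Stein kernel. Also $\nabla\log p(z)=-\E\{\Psi^{-1}z|z\}$. So the second argument in (\ref{eq:HSI}) is at most $\E\|z-\Psi^{-1}z\|^2=\E\tr\Psi^{-1}-d$.
\end{IEEEproof}

We also need four standard inequalities. The first three can be found in \cite{BLM}. The last follows by symmetrization from the bound for matrix Rademacher series in \cite[Ch.~4]{Tropp}.
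\begin{itemize}
\item[(F1)] If $w\sim\N(0,I)$, then $\operatorname{Var}F(w)\le\E\|\nabla F(w)\|^2$.
\item[(F2)] If $Q=\N(\mu,I)$ and $F$ is $a$-Lipschitz, then $|\E_PF-\E_QF|\le a\sqrt{2D(P\|Q)}$.
\item[(F3)] If $\xi_1,\dots,\xi_n$ are centered and sub-Gaussian with variance parameter $a^2$, then $\E\max_j\xi_j^2$ is at most an absolute constant times $a^2\log(2n)$.
\item[(F4)] If $Y_1,\dots,Y_W$ are i.i.d. symmetric $N\times N$ matrices with $\|Y_i\|\le a$, then $\E\|W^{-1}\sum_iY_i-\E Y_1\|\le2a\sqrt{2\log(2N)/W}$.
\end{itemize}

\section{Optimal MUD}
We bound $D_t$ by what the receiver learns from further training. Condition (\ref{eq:norm}) is in force in Sections IV-A and IV-B. One symbol changes the first two conditional moments of $E_t$ by
\[
J_t=\hat A_{t+1}-\hat A_t,\qquad Z_t=\E\{E_tE_t^\T|\F_{t+1}\}-\Sigma_t .
\]

\begin{lemma}\label{lem:budget}
For every $T$, $\sum_{t<T}\E\|J_t\|_F^2\le m$ and $\sum_{t<T}\E\|Z_t\|_F^2\le6L^2m$.
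\end{lemma}
\begin{IEEEproof}
Since $\hat A_t$ is a martingale, $\E\|\hat A_{t+j}-\hat A_t\|_F^2=m_t-m_{t+j}$. This gives the first bound. Next, $\E\{Z_t|\F_t\}=0$ and $\Sigma_t+Z_t=\Sigma_{t+1}+J_tJ_t^\T$. Therefore
\[
\E\|Z_t\|_F^2=\E\|\Sigma_{t+1}\|_F^2-\E\|\Sigma_t\|_F^2+2\E\tr(J_t^\T\Sigma_{t+1}J_t)+\E\|J_tJ_t^\T\|_F^2 .
\]
We have $\|\Sigma_t\|\le L^2$ and $\|J_t\|\le2L$. So the sum over $t<T$ is at most $L^2m_T+6L^2(m_0-m_T)\le6L^2m$.
\end{IEEEproof}

When a single step is analyzed, we condition on $\F_t$ and drop the index $t$. Then $E$, $b$ and $w=w_{t+1}$ are independent, $\E E=0$ and $\|E\|\le2L$. We write $e_k$ for the $k$-th column of $E$, and from now on $b_k$ denotes the $k$-th entry of $b$. The innovation is
\[
v=y-\hat Ab=Eb+w,
\]
and $J=\E\{E|b,v\}$, $Z=\E\{EE^\T|b,v\}-\Sigma$. Let $\nu$ be the law of $(b,v)$, and let $\gamma$ be the product of the law of $b$ and $\N(0,\Gamma)$. Then $D_t$ is the average of $D(\nu\|\gamma)$ over $\F_t$.

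\subsection{Gaussian Symbols}
\begin{theorem}\label{th:gauss}
Assume (\ref{eq:norm}) and Gaussian symbols. For all $N$, $K$, $U$ and $T$,
\[
\sum_{t=0}^{T-1}D_t\le(1+3L^2)\,m\log(1+T).
\]
\end{theorem}
\begin{IEEEproof}
Fix $t$ and condition on $\F_t$. Given $E$, the vector $z=(b,\Gamma^{-1/2}v)$ is centered Gaussian with covariance
\[
\Psi=\begin{pmatrix}I&E^\T\Gamma^{-1/2}\\ \Gamma^{-1/2}E&\Gamma^{-1/2}(I+EE^\T)\Gamma^{-1/2}\end{pmatrix},
\]
and $\E\Psi=I$. Because $\Gamma\succeq I$,
\[
\|\E\{\Psi|z\}-I\|_F^2\le2\|J\|_F^2+\|Z\|_F^2 .
\]
The quadratic form of $\Psi^{-1}$ at $(z_1,z_2)$ is $\|z_1\|^2+\|\Gamma^{1/2}z_2-Ez_1\|^2$. Its trace is $K+\|E\|_F^2+\tr\Gamma$, so $\E\tr\Psi^{-1}-(K+N)=2\tr\Sigma$. Apply Lemma \ref{lem:mix}, average over $\F_t$, and sum using (\ref{eq:logsum}) and Lemma \ref{lem:budget}. The result is
\begin{equation}\label{eq:sum}
\sum_{t<T}D_t\le\tfrac12f\big((2+6L^2)m,\,2Tm\big)\le(1+3L^2)\,m\log(1+T).
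\end{equation}
\end{IEEEproof}

\subsection{Finite-Alphabet Symbols}
In this subsection $C$ denotes constants that depend only on $B$ and $L$.

\begin{theorem}\label{th:finite}
Assume (\ref{eq:norm}) and finite-alphabet symbols. For all $N$, $K$, $U$ and $T$,
\[
\frac1T\sum_{t=0}^{T-1}D_t\le CK\left(\frac{\log(2N)}{T}\right)^{1/5}.
\]
\end{theorem}

A discrete vector has no Stein kernel. We first use the thermal noise to build a substitute, which produces a third term besides $J$ and $Z$. We then show that this term is also controlled by what can be learned, although not from a single symbol.

\subsubsection{An entropy inequality}
Fix $t$ and condition on $\F_t$. Let $b_k'$ be an independent copy of $b_k$, and let $b^k$ be $b$ with $b_k$ replaced by $b_k'$. Put $\zeta_k=b_k'-b_k$, and write $\E'$ for the average over $b_k'$ alone. Define
\begin{align}
\ell_k&=\E'\left\{\zeta_k^2\int_0^1\alpha\exp\Big(\alpha\zeta_kw^\T e_k-\tfrac12\alpha^2\zeta_k^2\|e_k\|^2\Big)d\alpha\right\},\label{eq:ell}\\
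\Xi&=\E\Big\{\sum_k(\ell_k-1)e_ke_k^\T\,\Big|\,b,v\Big\}.\nonumber
\end{align}
Since $\E\zeta_k^2=2$, we have $\E\{\ell_k|E\}=1$.

\begin{lemma}\label{lem:ent}
Let $S^2=3\,\E\{4B^2\|J\|_F^2+\|Z\|_F^2+\|\Xi\|_F^2\}$. For every $s_0>0$,
\[
D(\nu\|\gamma)\le3B^2s_0\tr\Sigma+S^2\log(1+1/s_0).
\]
\end{lemma}
\begin{IEEEproof}
We adapt the semigroup arguments of \cite{LNP,Bonis}. All gradients are with respect to $v$.

\emph{Step 1: interpolation.} From $(b,v)$ form $(\tilde b,\tilde v)$ as follows. Each entry of $b$ is independently kept with probability $q=e^{-s}$ and otherwise redrawn, and $\tilde v=qv+\sqrt{1-q^2}\,\Gamma^{1/2}g$ with an independent $g\sim\N(0,I)$. This defines a semigroup $\mathcal P_s$, reversible for $\gamma$, with generator
\[
\mathcal L\phi=\sum_k\E'\{\phi(b^k,v)-\phi(b,v)\}+\langle\Gamma,\nabla^2\phi\rangle-v^\T\nabla\phi .
\]
Let $\nu_s$ be the law of $(\tilde b,\tilde v)$, let $p_s(\cdot|\cdot)$ be the conditional density of $\tilde v$ given $\tilde b$, and let $u=\log(d\nu_s/d\gamma)$.

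The vector $\tilde v$ equals $qEb$ plus independent Gaussian noise of covariance $I+(1-q^2)\Sigma\succeq I$. Thus $p_s$ is a Gaussian mixture with bounded means. So $u$ and its derivatives in $v$ and $s$ grow at most polynomially in $v$, locally uniformly in $s>0$, which justifies the differentiations below. Also, $D(\nu_s\|\gamma)$ tends to $D(\nu\|\gamma)$ as $s\to0$ and to zero as $s\to\infty$. Hence $D(\nu\|\gamma)=\int_0^\infty\mathcal E(s)\,ds$, where
\begin{equation}\label{eq:prod}
\mathcal E(s)=-\E_{\nu_s}\mathcal Lu=\sum_k\E D\big(p_s(\cdot|b)\,\|\,p_s(\cdot|b^k)\big)+\E_{\nu_s}\{\nabla u^\T\Gamma\nabla u\}.
\end{equation}

Given $\tilde b$, the entries of $b$ are independent, and the law of $b_k$ depends only on $\tilde b_k$. By convexity of relative entropy, the $k$-th term in (\ref{eq:prod}) is therefore at most $\frac12(2B)^2\E\|e_k\|^2$. Since $\E\tilde v\tilde v^\T=\Gamma$, the last term equals $\tr(\Gamma\mathcal J)-N$, where $\mathcal J\preceq I$ is the average Fisher information matrix of $p_s$. Consequently
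\begin{equation}\label{eq:small}
\mathcal E(s)\le(2B^2+1)\tr\Sigma\le3B^2\tr\Sigma .
\end{equation}

\emph{Step 2: a Stein identity.} Put $\phi=\mathcal P_su$, so that $\mathcal E(s)=-\E_\nu\mathcal L\phi$. Integration by parts in $w$, together with $\E'\zeta_k=-b_k$, gives
\[
\E\{\langle\Gamma,\nabla^2\phi\rangle-v^\T\nabla\phi\}=\E\langle\Sigma,\nabla^2\phi\rangle+\sum_k\E\{\zeta_ke_k^\T\nabla\phi(b,v)\}.
\]
Exchanging $b_k$ and $b_k'$ shows that $\E\phi(b,v)=\E\phi(b^k,v+\zeta_ke_k)$. By Taylor's formula,
\begin{align*}
\E\{\phi(b,v)-\phi(b^k,v)\}&=\E\{\zeta_ke_k^\T\nabla\phi(b^k,v)\}\\
&\quad+\E\Big\{\zeta_k^2\int_0^1(1-\alpha)\,e_k^\T\nabla^2\phi(b^k,v+\alpha\zeta_ke_k)\,e_k\,d\alpha\Big\}.
\end{align*}
In the last term, exchange $b_k$ and $b_k'$ again and replace $\alpha$ by $1-\alpha$. The weight becomes $\alpha$, and the Hessian is evaluated at $(b,v+\alpha\zeta_ke_k)$. Absorbing this shift into the Gaussian density of $w$ turns the term into $\E\{\ell_ke_k^\T\nabla^2\phi(b,v)e_k\}$. We combine these identities and condition on $(b,v)$ and the $b_k'$. With $j_k$ the $k$-th column of $J$, we get
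\begin{equation}\label{eq:stein}
\mathcal E(s)=\sum_k\E\big\{\zeta_kj_k^\T\big(\nabla\phi(b^k,v)-\nabla\phi(b,v)\big)\big\}+\E\langle Z+\Xi,\nabla^2\phi\rangle .
\end{equation}

\emph{Step 3: smoothness of $\phi$.} Let $\psi=\nabla u$, so that $\nabla\phi=q\mathcal P_s\psi$. Fix $(b,v)$. Integration by parts in $g$ gives $\nabla^2\phi=q^2(1-q^2)^{-1/2}\E\{\psi(\tilde b,\tilde v)g^\T\}\Gamma^{-1/2}$. By Bessel's inequality,
\[
\|\nabla^2\phi\|_F^2\le\frac{q^4}{1-q^2}\mathcal P_s\|\psi\|^2\le\frac{\mathcal P_s\|\psi\|^2}{e^s-1}.
\]
Let $h_k(a)=\E\{\psi(\tilde b,\tilde v)|\tilde b_k=a\}$, a function that does not depend on $b_k$. Then
\[
\nabla\phi(b^k,v)-\nabla\phi(b,v)=q^2\big(h_k(b_k')-h_k(b_k)\big).
\]
The total variance of $h_k(\tilde b_k)$ is half the mean square distance between two independent copies, so it is at least $q(1-q)\E'\|h_k(b_k')-h_k(b_k)\|^2$. The $\tilde b_k$ are independent, so these variances add up to at most $\mathcal P_s\|\psi\|^2$. Hence
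\[
\sum_k\E'\|\nabla\phi(b^k,v)-\nabla\phi(b,v)\|^2\le\frac{\mathcal P_s\|\psi\|^2}{e^s-1}.
\]

By (\ref{eq:prod}), $\E_\nu\mathcal P_s\|\psi\|^2=\E_{\nu_s}\|\nabla u\|^2\le\mathcal E(s)$. The Cauchy--Schwarz inequality in (\ref{eq:stein}), with $|\zeta_k|\le2B$, now gives $\mathcal E(s)\le S\sqrt{\mathcal E(s)/(e^s-1)}$. That is, $\mathcal E(s)\le S^2/(e^s-1)$. Use this bound for $s>s_0$ and (\ref{eq:small}) for $s\le s_0$. The lemma follows because $\int_{s_0}^\infty(e^s-1)^{-1}ds\le\log(1+1/s_0)$.
\end{IEEEproof}

\subsubsection{The additional term}
We show that if $\Xi$ is large, then many columns of $E$ are correlated with a small set of vectors that the receiver can compute. A matched filter can then find these correlations and reduce the estimation error. In the next lemma $\Xi_t$ is the matrix $\Xi$ at step $t$, and the expectation is unconditional.

\begin{lemma}\label{lem:xi}
Let $n=\log(2N)$. For all positive integers $W,W'$ and all $\Lambda\ge1$,
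\[
\E\|\Xi_t\|_F^2\le C\,(m_t-m_{t+W+W'})+CK\left(\Lambda^{-25}+\Lambda^2\sqrt{\frac nW}+\frac{W+n}{W'}\right).
\]
\end{lemma}
\begin{IEEEproof}
We condition on $\F_t$ until the last line.

\emph{Step 1: truncation.} We have $|\zeta_k|\le2B$ and $\|e_k\|\le2L$. So Jensen's inequality in (\ref{eq:ell}) gives $\E\{\ell_k^{27}|E\}\le C$. Put
\[
c_k=\min(\ell_k,\Lambda)-\E\{\min(\ell_k,\Lambda)|E\},\qquad X=X(b,v)=\E\Big\{\sum_kc_ke_ke_k^\T\,\Big|\,b,v\Big\}.
\]
Then $|c_k|\le\Lambda$ and $\|X\|\le4L^2\Lambda$. The variable $\ell_k-1-c_k$ is $(\ell_k-\Lambda)_+$ minus its mean given $E$, so its second moment is at most $C\Lambda^{-25}$. For every $a\in\mathbb R^K$ we have $\|\sum_ka_ke_ke_k^\T\|_F\le4L^2\|a\|$. Hence
\begin{equation}\label{eq:trunc}
\E\|\Xi-X\|_F^2\le CK\Lambda^{-25}.
\end{equation}

\emph{Step 2: one matrix for each user.} Let $M_k=\E\{c_kX|E\}$. By the definition of $X$,
\begin{equation}\label{eq:dual}
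\E\|X\|_F^2=\sum_k\E\{e_k^\T M_ke_k\}.
\end{equation}
The gradient of $c_k$ in $w$ is $e_k$ times a scalar of modulus at most $2B\ell_k$. By (F1), the variance of $\sum_ka_kc_k$ given $(E,b)$ has mean at most $16B^2L^2\sum_ka_k^2\E\{\ell_k^2|E\}$ given $E$. Moreover, $\E\{c_k|E,b\}$ depends on $b$ only through $b_k$, so these conditional means are independent and centered given $E$. Together these facts give $\E\{(\sum_ka_kc_k)^2|E\}\le C\|a\|^2$ for all $a$. By duality, applied to each entry of $X$,
\begin{equation}\label{eq:bessel}
\sum_k\|M_k\|_F^2\le C\,\E\{\|X\|_F^2\,|E\}.
\end{equation}

\emph{Step 3: a dictionary.} For $i\ge1$ let $b^{(i)}$ be the symbol vector of period $t+i$, and let $v^{(i)}=y_{t+i}-\hat A_tb^{(i)}$. Let $X^{(i)}=X(b^{(i)},v^{(i)})$, and let $c_k^{(i)}$ be the corresponding copy of $c_k$. Given $E$, these objects are i.i.d. in $i$. Following Maurey's empirical method \cite{Pisier}, draw conditionally independent signs $\varepsilon_{ki}$ with means $c_k^{(i)}/\Lambda$, and set
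\[
\hat M_k=\frac\Lambda W\sum_{i=1}^W\varepsilon_{ki}X^{(i)},\qquad\theta_k=\|\hat M_k-M_k\|.
\]
By (F4), $\E\{\theta_k|E\}\le C\Lambda^2\sqrt{n/W}$.

The receiver does not know these signs, but there are only $2^W$ patterns. For each $\varepsilon\in\{\pm1\}^W$ choose an orthonormal eigenbasis of $\sum_i\varepsilon_iX^{(i)}$, and let $\mathcal D$ be the union of these bases. The set $\mathcal D$ is determined by $\F_{t+W}$ and has at most $N2^W$ elements. Write $|x|_{\mathcal D}=\max_{d\in\mathcal D}|d^\T x|$.

Let $p_1,\dots,p_N$ be the squared coordinates of $e_k$ in the chosen eigenbasis of $\hat M_k$, ordered by eigenvalue. Let $\mu_1,\dots,\mu_N$ be the ordered eigenvalues of $M_k$. By Weyl's inequality they differ from those of $\hat M_k$ by at most $\theta_k$. Since $\sum_jp_j^2\le\|e_k\|^2|e_k|_{\mathcal D}^2$,
\[
e_k^\T M_ke_k\le\sum_j\mu_jp_j+2\theta_k\|e_k\|^2\le2L\|M_k\|_F|e_k|_{\mathcal D}+8L^2\theta_k .
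\]
Insert this in (\ref{eq:dual}). By (\ref{eq:bessel}), the first terms contribute at most $C(\E\|X\|_F^2)^{1/2}(\sum_k\E|e_k|_{\mathcal D}^2)^{1/2}$. Solving for $\E\|X\|_F^2$ gives
\begin{equation}\label{eq:dict}
\E\|X\|_F^2\le C\sum_k\E|e_k|_{\mathcal D}^2+CK\Lambda^2\sqrt{n/W}.
\end{equation}

\emph{Step 4: matched filtering.} Use the following $W'$ periods to form
\[
z_k=\frac1{W'}\sum_{i=W+1}^{W+W'}b_k^{(i)}v^{(i)} .
\]
Condition on $E$ and $\F_{t+W}$, and fix $d\in\mathcal D$. The variables $b_k^{(i)}d^\T v^{(i)}$ in this sum are i.i.d. with mean $d^\T e_k$. Each is a bounded variable times the sub-Gaussian variable $(E^\T d)^\T b^{(i)}+d^\T w_{t+i}$. Thus $d^\T(z_k-e_k)$ is centered and sub-Gaussian with variance parameter $C/W'$. By (F3),
\[
\E|z_k-e_k|_{\mathcal D}^2\le C(W+n)/W'.
\]
Let $\bar e_k=\E\{e_k|\F_{t+W+W'}\}$. Both $z_k$ and $\mathcal D$ are determined by $\F_{t+W+W'}$, so Jensen's inequality gives the same bound for $\E|z_k-\bar e_k|_{\mathcal D}^2$. By the triangle inequality,
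\[
\E|e_k|_{\mathcal D}^2\le3\E\|\bar e_k\|^2+C(W+n)/W'.
\]
The $\bar e_k$ are the columns of $\hat A_{t+W+W'}-\hat A_t$. Combining this with (\ref{eq:trunc}) and (\ref{eq:dict}), and averaging over $\F_t$, proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:finite}]
Let $\eta=n/T$. If $\eta>1$, the claim follows from $D_t\le L^2K/2$. Otherwise take
\[
W=\lceil n\eta^{-1/2}\rceil,\qquad W'=\lceil n\eta^{-3/4}\rceil,\qquad\Lambda=\eta^{-1/100}.
\]
Each of $\Lambda^{-25}$, $\sqrt{n/W}$, $(W+n)/W'$ and $(W+W')/T$ is at most $C\eta^{1/4}$. Also $\sum_{t<T}(m_t-m_{t+W+W'})\le(W+W')m$. By Lemmas \ref{lem:budget} and \ref{lem:xi}, the average of $S^2$ over $\F_t$ and over $t<T$ is at most $CK\eta^{0.23}$. Lemma \ref{lem:ent} with $s_0=\eta$ gives
\[
\frac1T\sum_{t<T}D_t\le CK\eta+CK\eta^{0.23}\log(1+1/\eta)\le CK\eta^{1/5}.
\]
\end{IEEEproof}

\subsection{Unbounded Channels}
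Condition (\ref{eq:norm}) need only hold with high probability. Let $\mathcal B$ be the event $\|A\|>L$, and let $\kappa_L=\E\{(\|A\|_F^2+L^2K)1_{\mathcal B}\}$.

\begin{lemma}\label{lem:unb}
Without (\ref{eq:norm}), the bounds on $\epsilon(T)$ given by Theorems \ref{th:gauss} and \ref{th:finite} hold with $\frac32\kappa_L$ added.
\end{lemma}
\begin{IEEEproof}
Let primes refer to the side information $(U,1_{\mathcal B})$. Then $\iota_t'\le\iota_t$, so $D_t\le D_t'+\lambda_t-\lambda_t'$. The theorems apply conditionally on the complement of $\mathcal B$, and $\mathcal B$ contributes at most $\frac12\E\{\|A\|_F^21_{\mathcal B}\}$ to $D_t'$.

Let $\hat A^\circ$ and $\Sigma^\circ$ be the estimate and error matrix given $\F_t$ and the complement of $\mathcal B$, taken to be zero if this complement has conditional probability zero. Then $\Sigma_t\preceq\Sigma^\circ+\E\{(A-\hat A^\circ)(A-\hat A^\circ)^\T1_{\mathcal B}|\F_t\}$. Hence
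\[
2(\lambda_t-\lambda_t')\le\E\{(\tr\Sigma^\circ+\|A-\hat A^\circ\|_F^2)1_{\mathcal B}\}\le\E\{(2\|A\|_F^2+3L^2K)1_{\mathcal B}\}.
\]
Adding the two contributions gives $\frac32\kappa_L$.
\end{IEEEproof}

\subsection{C-optimal MUD}
With ideal interleaving over independent channel realizations, the sum rate of the optimal receiver for the given symbol law is $R_t=I(b;y|\F_t)$. It is nondecreasing in $t$ and at most $m/2$. Let $Q_t(y)$ and $Q_t(b|y)$ be the output and posterior laws of the surrogate, and let
\[
G_t=\E\log\frac{Q_t(y|b)}{Q_t(y)},
\]
where the expectation is under the true channel. This is the usual achievable rate of a decoder with metric $Q_t$ \cite{LS,WSS}. Let $R_t^{\rm eq}$ be the mutual information of the surrogate itself, that is, of a system with the perfectly known channel $\Gamma_t^{-1/2}\hat A_t$ and unit noise. For Gaussian symbols both equal M\'edard's bound:
\begin{equation}\label{eq:medard}
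G_t=R_t^{\rm eq}=\tfrac12\E\log\det\big(I+\hat A_t^\T\Gamma_t^{-1}\hat A_t\big).
\end{equation}

\begin{corollary}\label{cor:mud}
The following hold for every $t$.
\begin{itemize}
\item[(a)] $0\le R_t-G_t\le D_t$.
\item[(b)] For finite-alphabet symbols and under (\ref{eq:norm}), $|G_t-R_t^{\rm eq}|\le BL\sqrt{2KD_t}$.
\item[(c)] Let the symbols be BPSK and let $1\le K_0\le K$. Suppose that a random user is detected with knowledge of the symbols of $j$ other random users, where $j$ is uniform on $\{0,\dots,K_0-1\}$. Then the bit error rate of the C-optimal MUD exceeds that of the best detector with the same knowledge by at most $\sqrt{2D_t/K_0}$.
\item[(d)] $D_t\le\lambda_t-\lambda_{t+T}+\epsilon(T)$ for every $T$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
By Bayes' rule and the chain rule,
\begin{equation}\label{eq:post}
R_t-G_t=\E D\big(P_t(b|y)\,\|\,Q_t(b|y)\big)=D_t-\E D\big(P_t(y)\,\|\,Q_t(y)\big).
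\end{equation}
This proves (a).

For (b), condition on $\F_t$. The function $\log Q_t(y|b)$ has the same mean under the true channel and the surrogate. With $x=\Gamma_t^{-1/2}y$, we can write $\log Q_t(y)=-\frac12\|x\|^2+F(x)$. The gradient of $F$ is an average of vectors $\Gamma_t^{-1/2}\hat A_tb$, so its norm is at most $BL\sqrt K$. The mean of $\|x\|^2$ is also the same under both channels. Now apply (F2) to $F$ for each $b$, and use Jensen's inequality.

For (c), order the users at random and expand the posterior relative entropy in (\ref{eq:post}) by the chain rule. The first $K_0$ terms have average at most $D_t/K_0$. If the true and surrogate posterior probabilities of a bit are $p$ and $p'$, deciding by $p'$ adds at most $2|p-p'|$ to the error probability. Pinsker's inequality completes the proof.

For (d), both $\lambda_t$ and $\iota_t$ are nonincreasing in $t$. Choose $t'$ with $t\le t'<t+T$ and $D_{t'}\le\epsilon(T)$, and use $D_t\le\lambda_t-\lambda_{t'}+D_{t'}$.
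\end{IEEEproof}

When $\epsilon(T)=o(K)$, Markov's inequality shows that $D_t=o(K)$ for all but a vanishing fraction of any $T$ consecutive training lengths. By (d), the exceptions occur only where $\lambda_t$ drops abruptly. At the other lengths the estimation error affects the rate per user only through $\hat A_t$ and $\Sigma_t$. In (c), a vanishing fraction $K_0/K$ of known symbols then suffices.

\section{Linear MUD, Training and Finite-Rate CSI}
\subsection{Linear MUD}
For Gaussian symbols, $Q_t(b|y)$ is Gaussian with covariance at most $I$ and mean
\[
\hat b=\hat A_t^\T(\Gamma_t+\hat A_t\hat A_t^\T)^{-1}y .
\]
This is the compensated linear minimum mean square error detector of \cite{LP}. By (\ref{eq:post}), and (F2) applied to linear functions,
\[
\E\|\hat b-\E\{b|y,\F_t\}\|^2\le2D_t .
\]
So no nonlinear detector reduces the mean square error per user by more than $2D_t/K$.

\subsection{Number of Training Symbols}
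Let the coherence time be $M$ symbol periods, of which $t$ are used for training. If each data period is detected separately, the throughput is $(1-t/M)R_t$.

\begin{corollary}\label{cor:train}
For every $T\ge1$,
\[
0\le\max_{0\le t\le M}\Big(1-\frac tM\Big)R_t-\max_{0\le t\le M}\Big(1-\frac tM\Big)G_t\le\epsilon(T)+\frac{Tm}{2M}.
\]
\end{corollary}
\begin{IEEEproof}
The first inequality follows from Corollary \ref{cor:mud}(a). Let $t^*$ attain the first maximum. If $t^*+T>M$, that maximum is at most $Tm/(2M)$, while the second is nonnegative. Otherwise choose $t$ with $t^*\le t<t^*+T$ and $D_t\le\epsilon(T)$. Then $G_t\ge R_{t^*}-\epsilon(T)$, and the extra training costs at most $(T/M)R_{t^*}\le Tm/(2M)$.
\end{IEEEproof}

Under (\ref{eq:norm}) with fixed $L$ and $B$, the gap is $o(K)$ if $M\to\infty$ for Gaussian symbols, and if $M/\log(2N)\to\infty$ for finite alphabets. Choosing the training length from the surrogate is then asymptotically optimal.

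A receiver may also process the whole block jointly. For Gaussian symbols its rate is again determined by second moments. Let $\Omega_t=\E\{AA^\T|U,y_1,\dots,y_t\}$ be the blind estimate of the signal covariance. Write $b^{1:M}$ and $y^{1:M}$ for the inputs and outputs of the block.

\begin{theorem}\label{th:joint}
Assume (\ref{eq:norm}) and Gaussian symbols. For all $N$, $K$, $U$ and $M$,
\[
\left|I(b^{1:M};y^{1:M}|U)-\frac12\sum_{t=0}^{M-1}\E\log\frac{\det(I+\Omega_t)}{\det(I+\Sigma_t)}\right|\le(1+3L^2)\,m\log(1+M).
\]
\end{theorem}
\begin{IEEEproof}
Let $\bar D_t$ be the mean relative entropy between the law of $y_{t+1}$ given $(U,y_1,\dots,y_t)$ and $\N(0,I+\Omega_t)$. Expand $h(y^{1:M}|U)-h(y^{1:M}|b^{1:M},U)$ by the chain rule. The expression inside the absolute value equals $\sum_tD_t-\sum_t\bar D_t$.

Apply Lemma \ref{lem:mix} conditionally to $z=(I+\Omega_t)^{-1/2}y_{t+1}$. The first argument of $f$ has mean at most $\E\|\Omega_{t+1}-\Omega_t\|_F^2$. These terms add up to at most $\E\|AA^\T\|_F^2\le L^2m$. The second argument is at most $\tr\Omega_t$, whose mean is $m$. So $\sum_t\bar D_t$ also obeys the bound (\ref{eq:sum}) with $T=M$. Both sums are nonnegative, and the claim follows.
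\end{IEEEproof}

\subsection{Finite-Rate CSI}
We now allow the channel knowledge itself to be designed, subject to a rate limit, as in \cite{HEG,AH}. Let $A_1,\dots,A_n$ be independent copies of $A$. Each carries one data period, and $\mathcal Z_i$ denotes the input and output of that period. The receiver obtains a description $V$ of $A^{1:n}$, formed independently of the symbols and noise, with $I(A^{1:n};V)\le n\rho$. This includes every description with at most $e^{n\rho}$ values. For the given symbol law, define
\[
\mathcal C(\rho)=\sup_{n,V}\frac1nI(b^{1:n};y^{1:n}|V),\qquad\mathcal G(\rho)=\sup_{U:\,I(A;U)\le\rho}G_0 .
\]
The second problem involves a single channel matrix and the C-optimal receiver. For Gaussian symbols its objective is the log-determinant (\ref{eq:medard}).

\begin{theorem}\label{th:csi}
For every integer $T$ with $1\le T\le2\rho/m$,
\[
\mathcal G(\rho)\le\mathcal C(\rho)\le\mathcal G(\rho)+\epsilon(T)+\frac{Tm^2}{4\rho}.
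\]
In particular, under (\ref{eq:norm}) with fixed $L$ and $B$, $\mathcal C(\rho)-\mathcal G(\rho)=o(K)$ if $\rho/K\to\infty$ for Gaussian symbols, and if $\rho/(K\log(2N))\to\infty$ for finite alphabets.
\end{theorem}
\begin{IEEEproof}
The lower bound follows by taking $n=1$. Let $\mathcal R(\rho)$ be the supremum of $R_0$ subject to $I(A;U)\le\rho$. It is nondecreasing, lies in $[0,m/2]$, and is concave by time sharing.

Given $V$, let $U_i$ consist of $V$ and all $\mathcal Z_j$ with $j\ne i$. The pair $(A_i,U_i)$ is independent of the symbols and noise of period $i$. By the chain rule over the independent inputs, $I(b^{1:n};y^{1:n}|V)$ is at most the sum over $i$ of the rates $R_0$ belonging to $(A_i,U_i)$. Furthermore,
\[
I(A_i;U_i)\le I(A_i;\mathcal Z_i)+I(A_i;V|\mathcal Z^{1:n}).
\]
The first term is at most $m/2$. The $A_i$ are independent given $\mathcal Z^{1:n}$, so the second terms add up to at most $I(A^{1:n};V|\mathcal Z^{1:n})\le I(A^{1:n};V)$. By concavity, $\mathcal C(\rho)\le\mathcal R(\rho_+)$ with $\rho_+=\rho+m/2$.

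Put $\rho_-=\rho_+-Tm/2$. Concavity gives $\mathcal R(\rho_-)\ge(\rho_-/\rho_+)\mathcal R(\rho_+)$, so $\mathcal R(\rho_+)\le\mathcal R(\rho_-)+Tm^2/(4\rho)$. Finally, let $I(A;U)\le\rho_-$, and choose $t<T$ with $D_t\le\epsilon(T)$. Append $t$ simulated training periods to $U$. Each adds at most $m/2$ nats about $A$, so the new side information has rate at most $\rho$. It achieves $G_t\ge R_0-\epsilon(T)$. Hence $\mathcal R(\rho_-)\le\mathcal G(\rho)+\epsilon(T)$.
\end{IEEEproof}

\section{Examples}
The first two examples show the limits of Theorems \ref{th:gauss} and \ref{th:finite}. The third evaluates the bounds of Theorem \ref{th:csi} for i.i.d. Gaussian channels.

\subsection{Exceptional Training Lengths}
Let $N=K$ and $A=\pm LI$ with a random sign, and let there be no side information. Then $\iota_0\le\log2$, so $D_0\ge\frac K2\log(1+L^2)-\log2$. Thus $D_t=o(K)$ cannot hold at every $t$. For fixed $L$, the bound of Theorem \ref{th:gauss} has the best possible order apart from its logarithm.

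\subsection{Necessity of the Logarithm for BPSK}
Let $N=K$ and $A=2\Pi$, where $\Pi$ is a uniformly random permutation matrix. Let the symbols be BPSK, with no side information. After $t$ periods the users fall into at most $2^t$ classes with identical training sequences. Even without noise, $\Pi$ remains uniform within these classes. Hence $\E\|\hat A_t\|_F^2\le4\cdot2^t$.

We have $\Gamma_t=5I-\hat A_t\hat A_t^\T$, and $\log(5-a)\ge\log5-a$ for $0\le a\le4$. Also $\iota_t\le K\log2$, since $Ab$ takes only $2^K$ values. By (\ref{eq:D}),
\[
D_t\ge\frac K2\log\frac54-2^{t+1}\ge0.08K\qquad\text{for all }t\le\log_2K-6 .
\]
Therefore $\epsilon(T)/K$ does not vanish if $T=O(\log N)$.

\subsection{The Value of CSI for Gaussian Channels}
Let $H$ have i.i.d. $\N(0,1)$ entries and let the symbols be Gaussian. Let $N\to\infty$ with $\beta=K/N$ and $\sigma_n$ fixed. Take $\rho=RNK$, which is $R>0$ nats per channel coefficient. Write $p=\beta/\sigma_n^2$ and $\Delta_h^2=e^{-2R}$.

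\begin{corollary}\label{cor:ray}
Every limit point $c$ of $\mathcal C(\rho)/N$ satisfies, for $0<a\le\min(1,\beta)$,
\begin{equation}\label{eq:ray1}
\frac a2\log\frac{1+p}{1+pe^{-2R/a}}-\frac{a^2}{2\beta}\le c\le\frac12\log\frac{1+p}{1+p\Delta_h^2}.
\end{equation}
If $\beta\le1$, it also satisfies
\begin{equation}\label{eq:ray2}
\frac12\log\Big(1+\frac{1-\Delta_h^2}{\sigma_n^2+\beta\Delta_h^2}\Big)-\frac\beta2\le\frac c\beta\le\frac12\log\Big(1+\frac{1-\Delta_h^2}{\sigma_n^2}\Big).
\end{equation}
\end{corollary}
\begin{IEEEproof}
For $L>(1+\sqrt\beta)/\sigma_n$, Gaussian concentration makes $\kappa_L$ exponentially small. By Lemma \ref{lem:unb} and Theorem \ref{th:csi} with $T=\lfloor\sqrt N\rfloor$, it suffices to bound $\mathcal G(\rho)$.

The Gaussian entropy bound for each column, and concavity of $\log\det$, give $h(A|U)\le\frac K2\E\log\det(2\pi e\Sigma_0/K)$. So $I(A;U)\le\rho$ implies $\E\log\det\Sigma_0\ge N\log(p\Delta_h^2)$. By convexity of $\log(1+e^x)$ and of $e^x$,
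\[
\E\log\det\Gamma_0\ge N\log(1+p\Delta_h^2),\qquad\E\|\hat A_0\|_F^2=Np-m_0\le Np(1-\Delta_h^2).
\]
By (\ref{eq:medard}) and Jensen's inequality, $2G_0\le N\log(1+p)-\E\log\det\Gamma_0$ and $2G_0\le K\log(1+\E\|\hat A_0\|_F^2/K)$. These are the two upper bounds.

For the lower bounds, let $Y$ be an $n_1\times n_2$ standard Gaussian matrix with $n_1\le n_2$ and $n_1/n_2\to\omega\in(0,1]$. Since $\det(YY^\T)$ is a product of chi-square variables,
\[
\frac1{n_1}\E\log\det(YY^\T/n_2)\to\int_0^1\log(1-\omega x)\,dx\ge-\omega .
\]
By convexity again, $n_1^{-1}\E\log\det(I+\xi YY^\T/n_2)\ge\log(1+\xi)-\omega-o(1)$ for each $\xi>0$. Now describe $\lfloor aN\rfloor$ rows of $H$ with independent Gaussian errors of variance $\delta=e^{-2R/a}$, and ignore the other rows. This uses at most $\rho$ nats. It gives (\ref{eq:ray1}), with $\xi=p(1-\delta)/(1+p\delta)$ and $\omega=a/\beta$. For (\ref{eq:ray2}), describe all rows with $\delta=\Delta_h^2$, and apply the same estimate to the transpose, with $\xi/\beta$ in place of $\xi$ and $\omega=\beta$.
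\end{IEEEproof}

Let $\sigma_n\to0$ and then $a\to0$ in (\ref{eq:ray1}). Both sides tend to $R$. So at high signal-to-noise ratio and at any load, one bit of CSI per coefficient buys exactly one bit per chip. The bounds (\ref{eq:ray1}) with $a=1$ also meet as $\beta\to\infty$, and the bounds (\ref{eq:ray2}) meet as $\beta\to0$. In these two limits the independent Gaussian errors of \cite{LP} are the most favorable errors of their rate.

\section{Conclusions}
We have bounded the loss caused by treating channel estimation errors as Gaussian noise. The bounds assume independent symbols, random training and a channel of bounded spectral norm, and no other model of the channel or of the estimator. Under these assumptions, the main findings are the following.
\begin{itemize}
\item The C-optimal MUD loses a vanishing rate per user at most training lengths in any long window. For Gaussian symbols it is enough that the window grows. For finite alphabets it is enough that it outgrows $\log N$, and shorter windows do not guarantee that the surrogate is accurate.
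\item The same receiver is asymptotically optimal among receivers that detect each period separately, when the training length is optimized over a long coherence block.
\item For a given symbol law and sufficiently many bits of CSI per user, the best use of a finite-rate description is determined, up to a vanishing rate per user, by a single-letter problem for this receiver.
\end{itemize}
Several questions remain open. We do not expect the exponent $1/5$ to be sharp, and our constant in Theorem \ref{th:finite} grows exponentially with $B^2L^2$. We have no closed form for $\mathcal G(\rho)$ at intermediate loads and noise levels. Our results also do not cover the D-optimal detector of \cite{LP}, which ignores the estimation error.

\begin{thebibliography}{99}
\bibitem{Verdu} S. Verd\'u, \emph{Multiuser Detection}. Cambridge University Press, 1998.
\bibitem{Tanaka} T. Tanaka, ``A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans. Inform. Theory}, Vol. 48, 2002.
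\bibitem{GV} D. Guo and S. Verd\'u, ``Randomly spread CDMA: Asymptotics via statistical physics,'' \emph{IEEE Trans. Inform. Theory}, Vol. 51, 2005.
\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inform. Theory}, Vol. 65, 2019.
\bibitem{BMDK} J. Barbier, N. Macris, M. Dia and F. Krzakala, ``Mutual information and optimality of approximate message-passing in random linear estimation,'' \emph{IEEE Trans. Inform. Theory}, Vol. 66, 2020.
\bibitem{ET} J. Evans and D. N. C. Tse, ``Large system performance of linear multiuser receivers in multipath fading channels,'' \emph{IEEE Trans. Inform. Theory}, Vol. 46, 2000.
\bibitem{LP} H. Li and H. V. Poor, ``Impact of channel estimation errors on multiuser detection via the replica method,'' arXiv:cs/0501047, 2005.
\bibitem{Medard} M. M\'edard, ``The effect upon channel capacity in wireless communications of perfect and imperfect knowledge of the channel,'' \emph{IEEE Trans. Inform. Theory}, Vol. 46, 2000.
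\bibitem{HH} B. Hassibi and B. M. Hochwald, ``How much training is needed in multiple-antenna wireless links?'' \emph{IEEE Trans. Inform. Theory}, Vol. 49, 2003.
\bibitem{LS} A. Lapidoth and S. Shamai, ``Fading channels: How perfect need `perfect side information' be?'' \emph{IEEE Trans. Inform. Theory}, Vol. 48, 2002.
\bibitem{WSS} H. Weingarten, Y. Steinberg and S. Shamai, ``Gaussian codes and weighted nearest neighbor decoding in fading multiple-antenna channels,'' \emph{IEEE Trans. Inform. Theory}, Vol. 50, 2004.
\bibitem{PKF} A. Pastore, T. Koch and J. R. Fonollosa, ``A rate-splitting approach to fading channels with imperfect channel-state information,'' \emph{IEEE Trans. Inform. Theory}, Vol. 60, 2014.
\bibitem{YG} T. Yoo and A. Goldsmith, ``Capacity and power allocation for fading MIMO channels with channel estimation error,'' \emph{IEEE Trans. Inform. Theory}, Vol. 52, 2006.
\bibitem{TVTM} K. Takeuchi, M. Vehkaper\"a, T. Tanaka and R. R. M\"uller, ``Large-system analysis of joint channel and data estimation for MIMO DS-CDMA systems,'' arXiv:1002.4470, 2010.
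\bibitem{TMVT} K. Takeuchi, R. R. M\"uller, M. Vehkaper\"a and T. Tanaka, ``On an achievable rate of large Rayleigh block-fading MIMO channels with no CSI,'' arXiv:1111.4626, 2011.
\bibitem{DF} P. Diaconis and D. Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, Vol. 12, 1984.
\bibitem{Reeves} G. Reeves, ``Conditional central limit theorems for Gaussian projections,'' \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2017.
\bibitem{NPS} I. Nourdin, G. Peccati and Y. Swan, ``Entropy and the fourth moment phenomenon,'' \emph{J. Funct. Anal.}, Vol. 266, 2014.
\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati, ``Stein's method, logarithmic Sobolev and transport inequalities,'' \emph{Geom. Funct. Anal.}, Vol. 25, 2015.
\bibitem{Bonis} T. Bonis, ``Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem,'' \emph{Probab. Theory Related Fields}, Vol. 178, 2020.
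\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Trans. Telecommun.}, Vol. 19, 2008.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, Vol. 8, 2015.
\bibitem{Pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{HEG} C. Heegard and A. El Gamal, ``On the capacity of computer memory with defects,'' \emph{IEEE Trans. Inform. Theory}, Vol. 29, 1983.
\bibitem{AH} R. Ahlswede and T. S. Han, ``On source coding with side information via a multiple-access channel and related problems in multi-user information theory,'' \emph{IEEE Trans. Inform. Theory}, Vol. 29, 1983.
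\end{thebibliography}

\end{document}
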